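# When Can Selection Stop Genetic Drift? A Threshold for the UMDA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The univariate marginal distribution algorithm (UMDA) fits $n$ bit frequencies to the best $\mu$ of $\lambda$ samples. Doerr and Zheng showed that sampling noise drives the frequency of a neutral bit out of the middle range in $\Theta(\mu)$ iterations. This paper determines, up to logarithmic factors, for which population sizes a fitness function can prevent this genetic drift when $\lambda/\mu$ is a constant larger than one.

If $n\ge C\mu\ln\mu$, then on *every* fitness function, even a noisy or time-dependent one, some frequency leaves the middle range within an expected number of $O(\mu)$ iterations. If $Cn\ln^2n\le\mu\le 2^{n/10}$, then there is a static, noise-free function that keeps *all* frequencies close to $\frac12$ for $\exp(\Omega(\min\{n,\mu/n\}/\ln n))$ iterations. In particular, the UMDA with $\mu=n^2$ can need $2^{\Omega(n/\log n)}$ iterations to converge. The main tool for the upper bound is a dimension-free inequality: truncation selection compresses the space of probabilistic models by a factor of at most $\mu^{O(1)}$.

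## 1 Introduction

Estimation of distribution algorithms (EDAs) search by sampling from a probabilistic model and refitting the model to the better samples. In the UMDA [15], the model has one frequency for each of the $n$ bit positions, and it is refitted to the best $\mu$ of $\lambda$ samples. Every refit adds sampling noise. The accumulation of this noise, known as *genetic drift*, pushes frequencies towards $0$ or $1$ even where the fitness gives no reason for a decision.

Most **previous works** on genetic drift are of two kinds. The first kind regards bits without influence on the fitness. Following Shapiro [18] and Friedrich, Kötzing, and Krejca [11], Doerr and Zheng [9] proved that the frequency of such a neutral bit needs $\Theta(\mu)$ iterations in expectation to leave $[\frac14,\frac34]$, and also to be absorbed. Their lower bound was extended to general univariate EDAs [8] and to multi-valued variables [2], and it underlies the smart-restart mechanism of [20]. The second kind regards particular benchmarks, see for example [10, 14, 19].

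Much less is known about arbitrary functions. Doerr and Zheng transfer their lower bound to bits with a weak preference, but point out that their upper bound does not transfer [9, Section 6]. Costa, Jones, and Kroese [6] prove that the model converges on every function, but give no rate. This leaves open whether the time scale $\mu$ belongs to the algorithm or only to neutral bits. Interactions between bits might create a restoring force that cancels the noise.

**Our results:** Fix $\delta\in(0,\frac12)$, let $\lambda/\mu$ be a constant larger than one, and let $T$ be the first iteration in which some frequency lies outside $[\delta,1-\delta]$. We show that the answer changes when $\mu$ is roughly equal to $n$.

- If $n\ge C\mu\ln\mu$, then $E[T]=O(\mu)$ for every fitness function (Theorem 9).
- If $Cn\ln^2n\le\mu\le2^{n/10}$, then there is an injective function for which, with high probability, $T\ge\exp(\Omega(\min\{n,\mu/n\}/\ln n))$ (Theorem 10).

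Hence the worst-case value of $E[T]$ is at most linear in $\mu$ for $\mu\le cn/\ln n$, and superpolynomial for polynomial $\mu=\omega(n\ln^2n)$.

The upper bound is easy when $n\ge C\mu^2$. There, selection carries too little information to distinguish the run from a neutral one, an idea familiar from population genetics [12]. This argument does not use that each sample is scored on its own, and it fails beyond $\mu\approx\sqrt n$. To reach the true threshold, we prove that selection nearly preserves volume in logit coordinates (Lemma 6). We then adapt Nash's method [16], in analogy with the fact that an incompressible flow cannot confine a diffusion [3]. One half of the volume estimate is an entropy count in the style of Radhakrishnan [17]. Related sharp entropy inequalities for permutations are due to Bristiel and Caputo [4].

The lower bound uses a long path, an idea of Horn, Goldberg, and Deb [13]. Our path runs through the interior of the space of models. The selection threshold, which never decreases in the infinite-population limit [1], serves as a clock along it. The resulting alternating pushes produce a restoring force similar to the storage effect in ecology [5].

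Section 2 describes the algorithm and Section 3 fixes notation. Section 4 proves the lower bound with a noisy fitness, and Section 5 proves the upper bound. Section 6 removes the noise from the lower bound. Section 7 discusses consequences and limitations.

## 2 The UMDA and Its Environments

The UMDA starts with $p^0=(\frac12,\dots,\frac12)\in[0,1]^n$. Iteration $t=1,2,\dots$ has three steps.

1. Sample $\lambda$ strings independently from the product distribution with marginals $p^{t-1}$.
2. Select the $\mu$ samples with the highest scores, breaking ties uniformly at random.
3. Let $p^t$ be the average of the selected strings.

We work without margins. Restricting the frequencies to $[\frac1n,1-\frac1n]$ does not change $T$ when $\frac1n<\delta$.

An *environment* specifies, before the run, a probability law on $\mathbb R$ for each iteration and each string. Every sample receives an independent score from the corresponding law. The environment is *static* if the laws do not depend on the iteration. A fitness function is a static environment whose laws are point masses.

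We may always assume that the score laws have no atoms. To see this, let $\Phi$ be the average of the $2^n$ distribution functions of one iteration. Replace each score $y$ by an independent uniform point of $[\Phi(y-),\Phi(y)]$. The new laws have no atoms, and the distribution of the ranking is unchanged.

## 3 Notation

We fix $\delta\in(0,\frac12)$ and $\Lambda\ge2$, and always assume $2\le\mu\le\lambda\le\Lambda\mu$ and $n\ge2$. Constants, including those in asymptotic notation, may depend on $\delta$ and $\Lambda$.

For the iteration under consideration, $F_\theta(x)$ is the probability that the score of $x$ exceeds $\theta$. We extend any $F:\{0,1\}^n\to\mathbb R$ to $[0,1]^n$ by $F(p)=E[F(X)]$, where $X$ is sampled from $p$. For an integer vector $k$, let
$$\mathrm{Bin}_{N,p}(k)=\prod_i\binom N{k_i}p_i^{k_i}(1-p_i)^{N-k_i}.$$

Let $\operatorname{logit}z=\ln\frac z{1-z}$. We write $\pi$ for the measure $dz/(z(1-z))$ on $(0,1)$, and also for its powers. This is Lebesgue measure in logit coordinates. If $0<k_i<N$ for all $i$, the beta integral gives
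$$\int\mathrm{Bin}_{N,p}(k)\,d\pi(p)=\pi_N(k):=\prod_i\frac N{k_i(N-k_i)}.\tag{1}$$

Finally, $H$ denotes Shannon entropy, $h$ the binary entropy function, and $\mathrm{kl}(q\|z)$ the binary relative entropy, all with natural logarithms. We use that $\mathrm{kl}(q\|z)\ge(q-z)^2$, and that $E[\mathrm{kl}(q\|z)]=h(z)-E[h(q)]$ whenever $E[q]=z$.

## 4 Lower Bounds on the Exit Time for Large Populations

In this section, let $\lambda\ge(1+1/\Lambda)\mu$ and put
$$\alpha=\mu/\lambda,\qquad L=\frac{\min\{n,\mu/n\}}{\ln n}.$$
Increasing $\delta$ can only decrease $T$, so we assume $\delta\ge\frac14$. Let $\kappa=(\frac12-\delta)/4$.

We first construct a long curve in which few coordinates move at any time, but every coordinate moves regularly.

**Lemma 1.** *Let $d\ge10$, $m=2d$, and $r=4d$. There are a $C^2$ curve $\gamma:\mathbb R\to[\frac12-3\kappa,\frac12+3\kappa]^r$ with $\gamma(0)=(\frac12,\dots,\frac12)$ and integers $k(1),\dots,k(r)$ such that the following holds, with constants independent of $d$.*

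*(a) Each residue modulo $m$ occurs twice among the $k(j)$. The derivatives $\gamma_j'$ and $\gamma_j''$ are $O(1)$ and vanish outside $k(j)+[-2,2]+m\mathbb Z$. On $k(j)+[\frac14,\frac34]+m\mathbb Z$ we have $|\gamma'_j|=\Omega(1)$.*

*(b) $\sum_j\gamma_j'(\theta)^2=\Omega(1)$ for all $\theta$.*

*(c) $\|\gamma(\theta)-\gamma(\theta')\|_\infty=\Omega(\min\{1,|\theta-\theta'|\})$ for all $\theta,\theta'\in[0,2^d]$.*

*Proof.* We define a curve $\zeta$ with values in $[0,3]^r$ and put $\gamma_j=\frac12+\kappa(\zeta_j-\zeta_j(0))$. For each $k\in\{0,\dots,m-1\}$, the curve has a pointer coordinate and a memory coordinate, both with $k(j)=k$.

The pointer coordinate is $\sum_{a\in\mathbb Z}\varphi(\theta-k-am)$, where $\varphi(u)=\cos^4(\pi u/4)$ on $[-2,2]$ and $\varphi=0$ elsewhere.

For $a\in\mathbb Z$, let $z_{a,k}$ be $2(a\bmod2)$ plus the binary digit number $k\bmod d$ of $a\bmod2^d$. Then $z_{a,k}\ne z_{a+1,k}$. On $[am+k,am+k+1]$, the memory coordinate moves from $z_{a,k}$ to $z_{a+1,k}$ with the profile $u-\sin(2\pi u)/(2\pi)$, $u\in[0,1]$. It is constant between these intervals.

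Claim (a) is immediate. For every $\theta$ there is a $k$ with $\theta-k\in[\frac12,\frac32]$ modulo $m$, and its pointer coordinate gives (b).

For (c), exchange $\theta$ and $\theta'$ if necessary and write $\theta'-\theta=am+\tau$ with $0\le\tau\le m/2$ and $|a|<2^d$. The periodic version of $\varphi$ is nonincreasing on $[0,m-2]$ and has derivative $-\Omega(1)$ on $[\frac12,\frac74]$. So the same pointer coordinate gives a distance of $\Omega(\min\{1,\tau\})$. This settles the case $a=0$.

If $a\ne0$, write $\lfloor\theta\rfloor=a_0m+k_0$ with $0\le k_0<m$. One of the halves $\{0,\dots,d-1\}$ and $\{d,\dots,2d-1\}$ avoids $k_0$. At $\theta$, its memory coordinates show all $d$ digits of one number, either $a_0$ or $a_0+1$. At $\theta+am$, they show the digits of that number plus $a$. Hence the distance is also at least $\kappa-O(\tau)$. The two bounds together give $\Omega(1)$. ∎

We now define the environment. We choose large constants $R$, $A$, $B$ in this order, then a small constant $\eta>0$, and then take $n$ large. In this section, $O$ and $\Omega$ hide no dependence on $A$, $B$, or $\eta$, whereas $O_*$ and $\Omega_*$ may depend on them.

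Let $b=\lceil3\eta^{-2}\ln n\rceil$ and $d=\lfloor n/(4b)\rfloor$, and take $\gamma$ from Lemma 1. Partition the positions into $r$ blocks of sizes $b_j\in[b,2b]$. For $x\in[0,1]^n$, let $\bar x\in[0,1]^r$ be the vector of block averages.

Choose $C^1$ functions $\chi_j:\mathbb R\to[0,1]$ with derivative $O(1)$ that equal one on $k(j)+[-3,3]+m\mathbb Z$ and vanish outside $k(j)+[-4,4]+m\mathbb Z$. Then
$$\chi_j(\theta)=1\quad\text{unless $\gamma_j$ is constant on }[\theta-1,\theta+1].\tag{2}$$
With $u_j=b_j/(b\gamma_j(1-\gamma_j))$, and all functions evaluated at $\theta$, define
$$\ell(\theta,y)=\sum_ju_j\gamma_j'\,(y_j-\gamma_j),\qquad G(\theta,y)=\ell+B\ell^2-\frac A2\sum_j\chi_ju_j(y_j-\gamma_j)^2.$$
Near any $\theta$, these sums have $O(1)$ nonzero terms. The first term of $G$ will move the block averages along the curve. The second will pull the frequencies of a moving block together. The third will return the block averages to the curve.

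Suppose that $x\in\{0,1\}^n$ satisfies $\|\bar x-\gamma(\sigma)\|_\infty\le2\eta$ for some $\sigma\in[0,2^d]$. Fix one such value $\sigma(x)$, and give $x$ an atomless score law with
$$F_\theta(x)=\alpha\,(1+G(\theta,\bar x))\qquad\text{for }|\theta-\sigma(x)|\le\sqrt\eta.\tag{3}$$
Such a law exists. Indeed, on this interval $G=O(\sqrt\eta)$, so the right side lies in $(0,1)$. It is decreasing in $\theta$ because, by Lemma 1(b),
$$\partial_\theta G=-\sum_ju_j\gamma_j'^2+O((A+B)\sqrt\eta)<0.$$
All other strings receive a standard normal score. This environment is static.

We call a pair $(p,s)$ with $s\in[0,2^d]$ *good* if $\|\bar p-\gamma(s)\|_\infty\le\eta$ and $|\operatorname{logit}p_i-\operatorname{logit}p_{i'}|\le\eta$ for all $i,i'$ in a common block. In a good pair, every frequency of block $j$ is within $2\eta$ of $\gamma_j(s)$, and thus lies in $[\delta,1-\delta]$.

**Lemma 2.** *Let $(p,s)$ be good. Perform one iteration from $p$, and let $\theta$ be the $(\mu+1)$-st largest score. With probability $1-2e^{-\Omega_*(\mu)}$, we have $|\theta-s|\le R\eta$. Conditional on such a $\theta$, the $i$-th new frequency is an average of $\mu$ independent Bernoulli variables with mean $q_i=p_i+O(1/b)$. Moreover, there are numbers $\varepsilon$ and $s^+$, determined by $p,s,\theta$, such that $\varepsilon$ and $s^+-s$ lie in $[\frac1{2b},\frac2b]$ and the following holds for every block $j$.*

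*(a) $\bar q_j-\gamma_j(s^+)=(1-A\varepsilon\chi_j(\theta))(\bar p_j-\gamma_j(s))+O(\eta\chi_j(\theta)/b)+O_*(n^{-3})$.*

*(b) For all $i,i'$ in block $j$, there is an $\omega\ge\big(\Omega(B\gamma_j'(\theta)^2)-O(A\chi_j(\theta))\big)/b^2$ with*
$$\operatorname{logit}q_i-\operatorname{logit}q_{i'}=(1-\omega)(\operatorname{logit}p_i-\operatorname{logit}p_{i'})+O_*(n^{-3}).$$

*Proof.* By Hoeffding's inequality, a sample $X$ satisfies $\|\bar X-\bar p\|_\infty\le\eta$ with probability at least $1-n^{-3}$. In this case $\sigma(X)$ is defined, and $\sigma(X)=s+O(\eta)$ by Lemma 1(c). Also, $G=O_*(1)$ everywhere. So for $\theta=s+\tau$ with $|\tau|\le R\eta$, we may use (3) inside expectations at the cost of an error $O_*(n^{-3})$.

Put $e_j=\bar p_j-\gamma_j(s)$. Then
$$\bar p_j-\gamma_j(\theta)=e_j-\tau\gamma_j'(\theta)+O(\tau^2).\tag{4}$$
Since $G$ is quadratic in $y$, and since $\eta$ is chosen after $R$, $A$, and $B$, we obtain
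$$E[G(\theta,\bar X)]=G(\theta,\bar p)+O_*(1/b)=-\tau\sum_ju_j\gamma_j'^2+O(\eta),$$
where the last constant does not depend on $R$. For large $R$, the expected number of scores above $s+R\eta$ is therefore at most $(1-\eta)\mu$. The expected number above $s-R\eta$ is at least $(1+\eta)\mu$. Chernoff bounds give the first claim. From now on, constants may depend on $R$.

Given $\theta$, the selected strings, taken in random order, are independent. Their law is the sampling law reweighted by $F_\theta$. With $w=1/(1+E[G(\theta,\bar X)])=1+O(\eta)$, their $i$-th marginal is
$$q_i=p_i+w\operatorname{Cov}(G(\theta,\bar X),X_i)+O_*(n^{-3}).$$

Let $i$ be in block $j$. Conditioning on $X_i=1$ or on $X_i=0$ shifts the mean of $\bar X_j$ by $(1-p_i)/b_j$ or by $-p_i/b_j$. Both conditional laws of $\bar X$ have the same covariance matrix. Hence
$$\operatorname{Cov}(G(\theta,\bar X),X_i)=p_i(1-p_i)\left(\frac{\partial_jG(\theta,\bar p)}{b_j}+\frac{\partial_j^2G(\theta,\bar p)}{b_j^2}\Big(\frac12-p_i\Big)\right).$$
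Thus $q_i=\Psi(p_i)+O_*(n^{-3})$, where $\Psi(z)=z+z(1-z)g(z)$ and $g(z)=v_j+c_j(\frac12-z)$, with
$$v_j=\frac{wu_j}{b_j}\big(\nu\gamma_j'-A\chi_j(\bar p_j-\gamma_j)\big),\qquad c_j=\frac w{b_j^2}\big(2Bu_j^2\gamma_j'^2-A\chi_ju_j\big).$$
Here $\nu=1+2B\ell(\theta,\bar p)=1+O(B\eta)$. By (2), we have $v_j=O(\chi_j/b)$ and $c_j=O_*(\chi_j/b^2)$. In particular, $q_i=p_i+O(1/b)$.

For (a), let $\varepsilon=w/b$ and average over the block. We use $p_i(1-p_i)=\gamma_j(1-\gamma_j)+O(\eta)$, equation (4), and $\chi_j\gamma_j'=\gamma_j'$. This gives
$$\bar q_j=\bar p_j-A\varepsilon\chi_je_j+\varepsilon(\nu+A\tau)\gamma_j'(\theta)+O(\eta\chi_j/b)+O_*(n^{-3}).$$
Define $s^+=s+\varepsilon(\nu+A\tau)$. By (2), we have $\gamma_j(s^+)-\gamma_j(s)=(s^+-s)\gamma_j'(\theta)+O(\eta\chi_j/b)$, and (a) follows.

For (b), the derivative of $\Psi$ in logit coordinates is
$$\frac{z(1-z)\Psi'(z)}{\Psi(z)(1-\Psi(z))}=1-\frac{z(1-z)\,\big(c_j-g(z)^2\big)}{(1+(1-z)g(z))(1-zg(z))}.$$
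For $z\in[\frac14,\frac34]$, the factor multiplying $c_j-g(z)^2$ in the last fraction is $\Theta(1)$, and $g(z)^2=O(\chi_j/b^2)$. The mean value theorem gives (b). ∎

Lemma 2(b) yields a contraction rate of order $1/(n\ln n)$ on average over time. The sampling noise has variance of order $1/\mu$. The next theorem compares the two.

**Theorem 3.** *There are constants $C,c>0$ such that, for $\mu\ge Cn\ln^2n$ and $n\ge C$, the environment above satisfies $\Pr[T\le e^{cL}]\le\frac12e^{-cL}$.*

*Proof.* Put $s_0=0$, so that $(p^0,s_0)$ is good. Let $\theta_t$, $q^t$, and $s_{t+1}$ be the quantities of Lemma 2 for the step from $(p^t,s_t)$. We stop when a pair is not good, when $|\theta_t-s_t|>R\eta$, or after $\lfloor e^{cL}\rfloor$ iterations. For small $c$ we have $s_t\le t\le2^d$ throughout.

Let $N=8b^2m\le4bn$. Put $\xi_{t,i}=p_i^{t+1}-q_i^t$ for the steps before stopping, and $\xi_{t,i}=0$ afterwards. Given the past and $\theta_t$, Hoeffding's lemma gives $E[e^{a\xi_{t,i}}]\le e^{a^2/(8\mu)}$ for all real $a$. Consider the event that no threshold is out of range and that
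$$|\xi_{t,i}|\le\frac\eta{\sqrt N},\qquad\Big|\sum_{t\in I}\xi_{t,i}\Big|\le\eta^2,\qquad\Big|\sum_{t\in I}\frac{\xi_{t,i}}{q_i^t(1-q_i^t)}\Big|\le\eta^2\tag{5}$$
for all $i$, all $t$, and all intervals $I$ of at most $N$ steps. By the exponential moment bound for martingales and a union bound, this event fails with probability at most
$$O(nN)\,e^{cL}\exp(-\Omega_*(\mu/N))\le\tfrac12e^{-cL},$$
provided that $C$ is large and $c$ is small. We show that on this event all pairs are good.

Fix a block $j$. Let $D_t$ be either one of the two quantities $\pm(\bar p^t_j-\gamma_j(s_t))$, or a difference $\operatorname{logit}p_i^t-\operatorname{logit}p_{i'}^t$ within the block. Then $D_0=0$, and every increment is $o(1)$ as $n\to\infty$.

Split the increment into the term $\Delta_t$ given by Lemma 2 without the error $O_*(n^{-3})$, and a remainder. By (5) and a second-order expansion of the logit, the remainders sum to $O(\eta^2)$ over any interval of at most $N$ steps. If $D_t\in[\eta/2,\eta]$ and $A$ is large, then in the two cases, respectively,
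$$\Delta_t\le-\frac{\eta\chi_j(\theta_t)}b\qquad\text{and}\qquad\Delta_t\le\frac\eta{b^2}\big(O(A\chi_j(\theta_t))-\Omega(B\gamma_j'(\theta_t)^2)\big).$$

Call the intervals $k(j)+am+[-5,5]$, $a\in\mathbb Z$, *zones*. When $s_t$ is outside the zones, $\chi_j(\theta_t)=0$. Each zone contains $O(b)$ of the values $s_t$. A completely traversed zone contains $\Omega(b)$ steps with $\chi_j(\theta_t)=1$ and $|\gamma_j'(\theta_t)|=\Omega(1)$, by Lemma 1(a).

Suppose that $D_t\in[\eta/2,\eta]$ throughout an interval $I$ during which $V$ zones are completely traversed. If $B$ is large compared with $A$, then in both cases
$$\sum_{t\in I}\Delta_t\le\frac\eta b\,(O(A)-V).\tag{6}$$
If $|I|=N$, then $s_t$ advances by at least $4bm-1$ during $I$, so $V\ge3b$.

Assume now that $D_t>\eta$ for the first time at time $t$. Let $t'<t$ be the last time with $D_{t'}<\eta/2$, and let $I=\{t'+1,\dots,t-1\}$. If $|I|\le N$, then (6) gives $D_t\le\eta/2+O(\eta^2)+o(1)<\eta$. If $|I|>N$, then the first $N$ steps of $I$ lower $D$ by more than $\eta$, although $D$ stays in $[\eta/2,\eta]$. Both cases are impossible. ∎

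## 5 Upper Bounds on the Exit Time for Small Populations

We regard a population as a binary array whose rows are the strings. An iteration consists of *sampling*, which produces the column sums $s$ of all $\lambda$ rows, and *selection*, which produces the column sums $k$ of the best $\mu$ rows. We show that sampling spreads out the distribution of the state faster than selection can concentrate it.

Until Theorem 9, we assume that $\mu$ exceeds a sufficiently large constant. Let
$$\mathcal K=\mathbb Z\cap[\delta\mu,(1-\delta)\mu],\qquad\mathcal S=\mathbb Z\cap[\tfrac\delta2\lambda,(1-\tfrac\delta2)\lambda],\qquad J=[\tfrac\delta4,1-\tfrac\delta4].$$

We begin with two estimates for a single column. Their errors vanish when the column is independent of the others, which is why the final bound will not depend on $n$.

For $r\in[0,1]^\mu$, let $P(r)$ be the probability that independent Bernoulli variables with means $r_1,\dots,r_\mu$ sum to $k$. For $0<q<1$, let $N(q)=e^{\mu h(q)}\,\mathrm B(\mu q,\mu(1-q))$, where $\mathrm B$ is the beta function. Put $N(0)=N(1)=\infty$ and $\tilde N=\min\{N,\pi(J)\}$.

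**Lemma 4.** *There is a $\Gamma=O(\ln\mu)$ such that the following holds for all $k\in\mathcal K$ and $z=k/\mu$.*

*(a) If $\sum_jr_j=k$ and $V=\frac1\mu\sum_j(r_j-z)^2$, then $P(r)\le e^{\Gamma V}P(z,\dots,z)$.*

*(b) If $q\in[0,1]$ is a random variable with mean $z$, then $E[\ln\tilde N(q)]\le\ln N(z)+\Gamma E[(q-z)^2]$.*

*Proof.* (a) Stirling's formula gives $P(z,\dots,z)=\Omega(\mu^{-1/2})$. This proves the claim when $V>z(1-z)/2$.

Otherwise, put $d_j=r_j-z$ and $r_j(u)=z+ud_j$ for $u\in[0,1]$. Along this segment, the sum of the Bernoulli variables has variance $\mu(z(1-z)-u^2V)=\Omega(\mu)$. We have $|1-a+ae^{\mathrm it}|\le e^{-a(1-a)(1-\cos t)}$ for $a\in[0,1]$. Fourier inversion thus gives, for $j\ne l$,
$$|\partial_j\partial_lP|\le\int_{\mathbb R}t^2e^{-\Omega(\mu t^2)}\,dt=O(\mu^{-3/2}).$$
Since $P$ is symmetric and affine in each variable, $\partial_jP-\partial_lP=-u(d_j-d_l)\,\partial_j\partial_lP$ at $r(u)$. Using $\sum_jd_j=0$, we get
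$$\frac d{du}P(r(u))=\frac1{2\mu}\sum_{j,l}(d_j-d_l)(\partial_jP-\partial_lP)=O(V\mu^{-1/2}).$$
Hence $P(r)\le(1+O(V))P(z,\dots,z)$.

(b) The trigamma function at $x>0$ lies between $1/x$ and $1/x+1/x^2$. It follows that
$$0\le(\ln N)''(q)\le q^{-2}+(1-q)^{-2}.$$
By symmetry $(\ln N)'(\frac12)=0$, so $a:=(\ln N)'(z)=O(1)$. We claim that for all $q\in[0,1]$,
$$\ln\tilde N(q)\le\ln N(z)+a(q-z)+\Gamma(q-z)^2.$$
For $|q-z|\le\delta/2$, this is Taylor's theorem. For the other $q$, it follows from $\tilde N=O(1)$ and $N(z)=\pi_\mu(k)/P(z,\dots,z)\ge4/\mu$. Taking expectations proves (b). ∎

Let $\mathcal A_k$ be the set of binary $\mu\times n$ arrays with column sums $k$.

**Lemma 5.** *Let $k\in\mathcal K^n$ and $F:\{0,1\}^n\to[0,1]$. Let $a$ be the average of $\prod_{j=1}^\mu F(x^j)$ over all arrays $(x^1,\dots,x^\mu)\in\mathcal A_k$. If $a>0$, then*
$$\int_{J^n}\mathrm{Bin}_{\mu,p}(k)\,F(p)^{-\mu}\,d\pi(p)\le\pi_\mu(k)\,a^{-1-4\Gamma/\mu}.$$

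*Proof.* Draw $\mathbf X\in\mathcal A_k$ with probability proportional to $\prod_jF(x^j)$. All rows have the same law $Q$, with marginals $z_i=k_i/\mu$. For $X\sim Q$, put
$$q_i=\Pr[X_i=1\mid X_1,\dots,X_{i-1}],\qquad\Delta_i=E[\mathrm{kl}(q_i\|z_i)],\qquad W=-E[\ln F(X)].$$
Both $W$ and $\Delta=\sum_i\Delta_i$ are nonnegative. We prove
$$-\ln a\ge(\mu-\Gamma)\Delta+\mu W\tag{7}$$
and
$$\int_{J^n}\mathrm{Bin}_{\mu,p}(k)F(p)^{-\mu}\,d\pi(p)\le\pi_\mu(k)\exp\big((\mu+\Gamma)\Delta+\mu W\big).\tag{8}$$
These imply the lemma, because $(\mu+\Gamma)/(\mu-\Gamma)\le1+4\Gamma/\mu$.

For (7), the definition of $\mathbf X$ and the chain rule give
$$-\ln a=\ln|\mathcal A_k|-H(\mathbf X)+\mu W=\sum_i\left(\ln\binom\mu{k_i}-H(\text{column }i\mid\text{earlier columns})\right)+\mu W.$$
Fix the earlier columns. Let $\nu$ be the conditional law of column $i$, and let $r_1,\dots,r_\mu$ be its marginals, which sum to $k_i$. Compare $\nu$ with the product law with these marginals, conditioned on the sum $k_i$. Gibbs' inequality gives $H(\nu)\le\sum_jh(r_j)+\ln P(r)$. Also, $\ln\binom\mu{k_i}=\mu h(z_i)+\ln P(z_i,\dots,z_i)$. By Lemma 4(a),
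$$\ln\binom\mu{k_i}-H(\nu)\ge\Big(1-\frac\Gamma\mu\Big)\sum_j\mathrm{kl}(r_j\|z_i).$$
The conditional expectation of $r_j$ given only the earlier entries of row $j$ is distributed as $q_i$. By convexity, $E[\mathrm{kl}(r_j\|z_i)]\ge\Delta_i$. This proves (7).

For (8), we integrate one coordinate at a time. For a prefix $w\in\{0,1\}^i$, let $Q(w)$ be its probability, and let $F_w=F(w,p_{i+1},\dots,p_n)$. Products over prefixes below include only those with $Q(w)>0$, for which $F_w>0$. Define
$$\Phi_i=\prod_{w\in\{0,1\}^i}F_w^{-\mu Q(w)}.$$
Then $\Phi_0=F(p)^{-\mu}$ and $\Phi_n=e^{\mu W}$. So it suffices to show
$$\int_J\mathrm{Bin}_{\mu,p_i}(k_i)\,\Phi_{i-1}\,d\pi(p_i)\le\pi_\mu(k_i)\,e^{(\mu+\Gamma)\Delta_i}\,\Phi_i.\tag{9}$$

For $w\in\{0,1\}^{i-1}$, let $q_w=Q(w1)/Q(w)$ and $\rho_w=p_iF_{w1}/F_w$. We have $F_w=(1-p_i)F_{w0}+p_iF_{w1}$ and $\sum_wQ(w)q_w=z_i$. With the convention $0^0=1$, this gives the identity
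$$p_i^{k_i}(1-p_i)^{\mu-k_i}\,\Phi_{i-1}=\Phi_i\prod_w\Big(\rho_w^{\mu q_w}(1-\rho_w)^{\mu(1-q_w)}\Big)^{Q(w)}.$$

The expression in parentheses is at most $e^{-\mu h(q_w)}$, so its integral over $J$ is at most $e^{-\mu h(q_w)}\pi(J)$. If $0<q_w<1$, then $F_{w0}$ and $F_{w1}$ are positive. The map $p_i\mapsto\rho_w$ is then a translation in logit coordinates and preserves $\pi$. In that case, the integral is also at most $e^{-\mu h(q_w)}N(q_w)$.

By Hölder's inequality and Lemma 4(b), the left side of (9) is therefore at most
$$\binom\mu{k_i}\Phi_i\exp\big(E[-\mu h(q_i)+\ln\tilde N(q_i)]\big)\le\binom\mu{k_i}e^{-\mu h(z_i)}N(z_i)\,e^{(\mu+\Gamma)\Delta_i}\,\Phi_i.$$
By (1), the first three factors on the right multiply to $\pi_\mu(k_i)$. ∎

We can now bound the compression caused by selection. Let $\Pr_p[k]$ be the probability that one iteration from $p$ selects an array with column sums $k$. For a constant fitness, (1) says that $\int\Pr_p[k]\,d\pi(p)=\pi_\mu(k)$.

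**Lemma 6.** *There is an $M=\mu^{O(1)}$ such that for every $n$, every environment, and every $k\in\mathcal K^n$,*
$$\int_{J^n}\Pr\nolimits_p[k]\,d\pi(p)\le M\,\pi_\mu(k).$$

*Proof.* Let $Z=\binom\lambda\mu\le2^\lambda$. Let $Y$ be the lowest score of the rows of a uniformly random array from $\mathcal A_k$. Its law does not depend on $p$. By symmetry among the $\lambda$ samples,
$$\Pr\nolimits_p[k]=\mathrm{Bin}_{\mu,p}(k)\;E\big[Z\,(1-F_Y(p))^{\lambda-\mu}\big].\tag{10}$$
Binomial probabilities are at most one, so $Z(1-x)^{\lambda-\mu}\le\min\{Z,x^{-\mu}\}$ for $x\in[0,1]$.

For $F=F_\theta$, the number $a$ in Lemma 5 is $a(\theta)=\Pr[Y>\theta]$. Since $Y$ has no atoms, $a(Y)$ is uniform on $[0,1]$. With $\varepsilon=4\Gamma/\mu$, Fubini's theorem, (1), and Lemma 5 yield
$$\frac1{\pi_\mu(k)}\int_{J^n}\Pr\nolimits_p[k]\,d\pi(p)\le\int_0^1\min\{Z,a^{-1-\varepsilon}\}\,da\le1+Z^\varepsilon\ln Z.$$
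The right side is at most $M:=1+\lambda2^{4\Lambda\Gamma}=\mu^{O(1)}$. ∎

We turn to sampling. For functions $u$ on $\mathcal K^n$ and $v$ on $\mathcal S^n$, let
$$\|u\|^2=\sum_k\frac{u(k)^2}{\pi_\mu(k)},\qquad\|v\|^2=\sum_s\frac{v(s)^2}{\pi_\lambda(s)}.$$
The next proof uses the classical polynomial diagonalization of the beta-binomial chain, see [7].

**Lemma 7.** *There is a constant $C_0\ge1$ with the following property. Let $u\ge0$ on $\mathcal K^n$ have total mass at most one, and let $v(s)=\sum_ku(k)\,\mathrm{Bin}_{\lambda,k/\mu}(s)$ for $s\in\mathcal S^n$. Then for every integer $j\ge1$,*
$$\|v\|^2\le\|u\|^{2-2/j}\,(C_0\lambda/j)^{3n/(2j)}.$$

*Proof.* We first study the one-dimensional symmetric kernel
$$S(z,z')=\sum_{s=1}^{\lambda-1}\frac{\mathrm{Bin}_{\lambda,z}(s)\,\mathrm{Bin}_{\lambda,z'}(s)}{\pi_\lambda(s)}$$
as an operator on $L^2(\pi)$. It maps $\phi$ to $\sum_s\mathrm{Bin}_{\lambda,z}(s)E[\phi(Y_s)]$, where $Y_s$ has the beta distribution with parameters $s$ and $\lambda-s$.

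For $2\le l\le\lambda$, let $\mathcal V_l$ be the space of polynomials of degree at most $l$ that vanish at $0$ and $1$. The range of $S$ lies in $\mathcal V_\lambda$. The moment formulas of the beta and binomial distributions show that $S$ preserves $\mathcal V_l$ and multiplies the coefficient of $z^l$ by
$$\beta_l=\prod_{i=0}^{l-1}\frac{\lambda-i}{\lambda+i}\le e^{-l(l-1)/\lambda}.$$
So the orthonormal polynomials $e_l\in\mathcal V_l$ obtained by the Gram–Schmidt process are eigenfunctions of $S$ with eigenvalues $\beta_l$.

The symmetric operator $\phi\mapsto-z(1-z)\phi''$ preserves the same spaces, and thus has eigenvalue $l(l-1)$ on $e_l$. Hence $e_l(z)^2\le\int_0^1e_l'(y)^2\,dy=l(l-1)$. Using $l(l-1)-1\ge l^2/4$, we see that the kernel of $S^j$ satisfies
$$e^{j/\lambda}S^j(z,z')\le\sum_{l\ge2}l^2e^{-jl^2/(4\lambda)}\le(C_0\lambda/j)^{3/2}.\tag{11}$$

To pass to the frequency grid, we claim that for $s,s'\in\mathcal S$,
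$$\sum_{k\in\mathcal K}\pi_\mu(k)\,\mathrm{Bin}_{\lambda,k/\mu}(s)\,\mathrm{Bin}_{\lambda,k/\mu}(s')\le e^{1/\lambda}\int\mathrm{Bin}_{\lambda,z}(s)\,\mathrm{Bin}_{\lambda,z}(s')\,d\pi(z).\tag{12}$$
After division by the integral, the left side is at most $\frac1\mu\sum_{k=0}^\mu g(k/\mu)$. Here $g$ is the beta density with parameters $s+s'$ and $2\lambda-s-s'$, both $\Theta(\lambda)$. By the Euler–Maclaurin formula, this sum is $1+O(\mu^{-4}\int|g^{(4)}|)$.

Under the density $g$, every fixed $L^q$ norm of $(\ln g)'$ is $O(\sqrt\lambda)$. The corresponding norms of the second, third, and fourth derivatives of $\ln g$ are $O(\lambda)$. Expanding $g^{(4)}/g$ in these derivatives gives $\int|g^{(4)}|=O(\lambda^2)$. The error is thus $O(\lambda^{-2})$, which proves (12).

Now consider the positive semidefinite matrix on $\mathcal K$ given by
$$U(k,k')=\sqrt{\pi_\mu(k)\pi_\mu(k')}\,\sum_{s\in\mathcal S}\frac{\mathrm{Bin}_{\lambda,k/\mu}(s)\,\mathrm{Bin}_{\lambda,k'/\mu}(s)}{\pi_\lambda(s)}.$$
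Apply (12) to each of the $j-1$ intermediate sums over $\mathcal K$ in $U^j$, and then apply (11). We obtain
$$U^j(k,k')\le\sqrt{\pi_\mu(k)\pi_\mu(k')}\,(C_0\lambda/j)^{3/2}.$$

Let $y=u/\sqrt{\pi_\mu}$, so that $\|v\|^2=\langle y,U^{\otimes n}y\rangle$. Hölder's inequality in an eigenbasis gives
$$\|v\|^2\le\langle y,y\rangle^{1-1/j}\,\langle y,(U^j)^{\otimes n}y\rangle^{1/j}.$$
Since $u$ has mass at most one, the last inner product is at most $(C_0\lambda/j)^{3n/2}$. ∎

From now on, we allow any initial frequencies that are multiples of $1/\mu$. We call a position *tame up to time $t$* if its frequency lies in $[\delta,1-\delta]$ at times $0,\dots,t$, and its column sum over all $\lambda$ samples lies in $\mathcal S$ in iterations $1,\dots,t$.

**Lemma 8.** *There are a constant $C_1$ and a time $t_0=O(\mu)$, independent of $n$, such that the following holds for $C_1\mu\ln\mu\le n\le\mu^3$. In every environment, the probability that all positions are tame up to time $t_0$ is at most $2^{-n}$.*

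*Proof.* Let $u_t(k)$ be the probability that all positions are tame up to time $t$ and $p^t=k/\mu$. We may assume that $u_t\ne0$ for all $t\le t_0$. Let $v_t$ arise from $u_t$ as in Lemma 7.

Given its column sums $s$, the sampled array is uniformly distributed. So the probability $\Sigma(s,k)$ of then selecting column sums $k$ does not depend on the frequencies. It may depend on the iteration. We have
$$u_{t+1}(k)=\sum_{s\in\mathcal S^n}v_t(s)\,\Sigma(s,k)\qquad\text{for }k\in\mathcal K^n.$$

For $s\in\mathcal S$, the beta variable $Y_s$ lies in $J$ with probability $1-e^{-\Omega(\lambda)}$. As $n\le\mu^3$, it follows that $\int_{J^n}\mathrm{Bin}_{\lambda,p}(s)\,d\pi(p)\ge\frac12\pi_\lambda(s)$ for all $s\in\mathcal S^n$. Lemma 6 now gives
$$\sum_{s\in\mathcal S^n}\pi_\lambda(s)\,\Sigma(s,k)\le2M\pi_\mu(k).$$
By the Cauchy–Schwarz inequality and $\sum_k\Sigma(s,k)\le1$, we conclude that $\|u_{t+1}\|^2\le2M\|v_t\|^2$.

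Put $x_t=\|u_t\|^{-4/(3n)}$. From $\|u_t\|^2\le\mu^n$ we get $x_t\ge1/\lambda$. Lemma 7 with $j=\lceil eC_0\lambda x_t\rceil\le4C_0\lambda x_t$ yields
$$x_{t+1}\ge x_t\exp\Big(\frac1j-\frac{\ln(2M)}n\Big).$$

Let $x^*=(8/\delta)^{2/3}$. While $x_t\le x^*$, we have $j=O(\mu)$. For large $C_1$, this gives $\ln(2M)/n\le1/(2j)$, and therefore $x_{t+1}\ge x_t+1/(8C_0\lambda)$. So $x_t>x^*$ at some time $t\le t_0:=\lceil8C_0\lambda x^*\rceil$. At that time,
$$\sum_ku_t(k)\le\|u_t\|\Big(\sum_{k\in\mathcal K}\pi_\mu(k)\Big)^{n/2}\le\Big(\frac\delta8\Big)^{n/2}\Big(\frac2\delta\Big)^{n/2}=2^{-n}.\qquad∎$$

**Theorem 9.** *There are constants $C,c>0$ such that the following holds for $2\le\mu\le\lambda\le\Lambda\mu$ and $n\ge C\mu\ln\mu$. In every environment, with probability at least $1-e^{-c\mu}$, the frequencies of at least $n/(C\mu\ln\mu)$ positions leave $[\delta,1-\delta]$ within the first $C\mu$ iterations. Moreover, $E[T]=O(\mu)$.*

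*Proof.* After one iteration, all frequencies are multiples of $1/\mu$. We prove the probability bound from every such state. The bound on $E[T]$ then follows from the Markov property.

Let $t_1=\lceil\mu\ln(32/\delta)\rceil$, and suppose first that $n\ge\lambda t_1$. For a constant fitness, the positions are independent and $E[p_i^t(1-p_i^t)]\le\frac14e^{-t/\mu}$. Each position therefore stays in $[\delta,1-\delta]$ until time $t_1$ with probability at most $\frac1{64}$. At least half of them do so with probability at most $2^n8^{-n}=4^{-n}$. By (10), any environment multiplies each transition probability by at most $2^\lambda$. So the same event has probability at most $2^{\lambda t_1}4^{-n}\le2^{-n}$ in every environment, which proves the claim in this case.

Now let $n<\lambda t_1=O(\mu^2)$. For large $C$, this forces $\mu$ to be large and $n\le\mu^3$. Put $r=\lfloor n/(C\mu\ln\mu)\rfloor$. Fix a set $I$ of $r$ positions, and fix a trajectory of their frequencies up to time $t_0$.

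These data define an environment on the other $n-r$ positions: complete a string by sampling the bits in $I$ from the prescribed frequencies, and score the result. Consider the event that the run follows the prescribed trajectory on $I$ and that all other positions are tame. Its probability is a sum of products of transition probabilities. In each factor, drop the requirement on the new frequencies in $I$. What remains is the probability that all positions are tame in the new environment. By Lemma 8, this is at most $2^{-(n-r)}$.

Hence, for large $C$, the probability that at most $r$ positions fail to be tame is at most
$$n^r(\mu+1)^{rt_0}\,2^{-(n-r)}\le2^{-n/4}.$$
Finally, by Hoeffding's inequality, the probability that some frequency in $[\delta,1-\delta]$ produces a column sum outside $\mathcal S$ during these iterations is at most $2nt_0e^{-\delta^2\lambda/2}$. Outside these two events, more than $r$ frequencies leave $[\delta,1-\delta]$. ∎

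## 6 Extending the Lower Bounds to Noise-Free Functions

As long as all frequencies stay in the middle range, the UMDA is unlikely to sample any string twice. It therefore cannot distinguish fresh noise from noise that was drawn once and stored in the function.

**Theorem 10.** *There are constants $C,c>0$ such that the following holds. Let $(1+1/\Lambda)\mu\le\lambda\le\Lambda\mu$ and $Cn\ln^2n\le\mu\le2^{n/10}$, and let $L=\min\{n,\mu/n\}/\ln n$. Then there is an injective function $f:\{0,1\}^n\to\mathbb R$ on which the UMDA satisfies*
$$\Pr[T>e^{cL}]\ge1-e^{-cL}.$$

*Proof.* Assume again that $\delta\ge\frac14$. For large $C$, the hypotheses force $n$ to be large. Draw the values $f(x)$ independently from the score laws of Section 4. The resulting function is injective almost surely.

Reveal $f(x)$ only when $x$ is first sampled. This couples the run on $f$ with the run in the noisy environment so that both agree until a string is repeated. While all frequencies lie in $[\frac14,\frac34]$, a new sample equals a given earlier one with probability at most $(3/4)^n$. A repetition within the first $\min\{T,e^{cL}\}$ iterations thus has probability at most
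$$(\lambda e^{cL})^2(3/4)^n\le\tfrac12e^{-cL}.$$
By Theorem 3, the average of $\Pr[T\le e^{cL}]$ over $f$ is at most $e^{-cL}$. Some injective $f$ therefore satisfies this bound. ∎

Using only some of the positions gives a lower bound on the convergence time for smaller populations as well.

**Corollary 11.** *Let $(1+1/\Lambda)\mu\le\lambda\le\Lambda\mu$ and $\mu\le2^{n/10}$, and let $n'=\min\{n,\lfloor\sqrt\mu\rfloor\}$ be sufficiently large. There is a function on $\{0,1\}^n$ on which the expected time until all frequencies are absorbed is $\exp(\Omega(n'/\ln n'))$.*

*Proof.* We have $n'^2\le\mu\le2^{n'/10}$. Apply Theorem 10 to the first $n'$ positions, and let the other positions be neutral. ∎

## 7 Discussion

The time scale $\mu$ found by Doerr and Zheng for a neutral bit has a different status on the two sides of $\mu\approx n$. For $\mu\le cn/\ln n$, it is a property of the algorithm. No interactions between bits, no noise, and no prescribed change of the fitness can keep the whole model undecided for more than $O(\mu)$ iterations in expectation. For $\mu\ge Cn\ln^2n$, selection alone can preserve the diversity of every position far beyond this time, without any help from margins or mutation.

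This bears on stopping rules. The smart-restart mechanism [20] aborts a run on the basis of the neutral time scale. Theorem 9 shows that, for small populations and on every function, the model has left the middle range after $O(\mu)$ iterations with high probability, whether through drift or through a fitness signal. For large populations, the number of iterations alone allows no such conclusion. Corollary 11 shows that the alternative of waiting for convergence has no polynomial worst-case guarantee for any $\mu=n^{\Theta(1)}$.

Several questions remain. The two regimes are separated by a factor of order $\ln^3n$ in $\mu$. Theorem 9 shows that some positions leave the middle range, but it does not bound the exit time of a prescribed position. The function in Theorem 10 comes from a probabilistic construction, and we do not know whether a natural problem shows the same restoring force. Finally, our proofs require $\lambda=O(\mu)$, and the threshold for growing selection pressure is open.
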